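# Optimal Data Dependent Regret Under Time-Varying Translations for Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits in which the $M$ losses of a round differ by at most one but share an offset of arbitrary size. Full feedback algorithms are unaffected by such offsets, whereas existing bandit guarantees pay for their magnitude, their increments or the error made in predicting them. For every horizon $T$ and every ellipsoid of offset sequences that contains the unit cube, possibly unbounded, we give an explicit formula for the minimax regret. Against an oblivious adversary, the formula is tight up to a factor $M^2\,\mathrm{polylog}(MT)$, and one algorithm attains it without knowing the radius. Against an adaptive adversary, a second formula holds up to logarithmic factors and extends to general comparators. The two can be far apart. For fixed $M$, a polynomial trend of degree $d$ with unbounded coefficients leads to regret $\tilde\Theta(\sqrt T+d)$ in the first setting and $\tilde\Theta(\min\{T,\sqrt T+d^2\})$ in the second.

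## I. Introduction

### A. Preliminaries

Adding the same number to all the losses of a round does not change the regret. Under full feedback it need not change the algorithm either, so regret bounds can depend on the per-round loss ranges alone [1], [2]. This matters whenever a common factor, such as demand or network load, varies far more than the differences between the actions.

Under bandit feedback [3], a large observation may come from a poor arm or from a large offset. Gerchinovitz and Lattimore [4] showed that independent random offsets exploit this ambiguity, so that no bound can scale with the ranges alone. Some offset sequences must therefore be paid for. We ask which ones, and at what price.

### B. Comparisons

Gokcesu and Gokcesu [2] seek translation and scale invariant guarantees against general comparators. Their full feedback bound depends only on the per-round ranges. Their bandit algorithm subtracts the previously observed loss, and its bound pays for the increments of the offsets.

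Path-length bounds [5], [6], including the recent second-order bound of Zhang [7], also pay for these increments.

Bounds for predictable sequences [8], [9] replace the previous loss by any prediction and pay for its squared error. Cesa-Bianchi and Shamir [10] obtain range dependent bounds when rough loss estimates or an anchor value are supplied as side information.

Each of these approaches subtracts a baseline that is available in the current round. To our knowledge, it was not known whether this is optimal, and the minimax regret was not known for general structured offsets, even for polynomial trends.

### C. Contributions

We measure the offsets by an arbitrary positive semidefinite quadratic form. This covers their energy, their increments of any order, their energy outside a frequency band, and their distance from any subspace. We express the minimax regret through two explicit quantities $\rho$ and $\kappa$, defined in (4) and (5). For fixed $M$ and up to logarithmic factors, the results are as follows.

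| Offsets | Oblivious adversary | Adaptive adversary |
|---|---|---|
| Ellipsoid of radius $B$ | $\rho(B)$ | $\kappa(B)$ |
| Within distance $\sqrt T$ of a $d$-dimensional subspace | at most $\sqrt{dT}$ | can be $T$, even for $d=1$ |
| Within distance $\sqrt T$ of a polynomial of degree below $d$ | $\sqrt T+d$ | $\min\{T,\sqrt T+d^2\}$ |

Subtracting a predicted baseline turns out to be optimal against adaptive adversaries. Against oblivious ones, a different algorithm can have nearly $\sqrt T$ regret where prediction guarantees only linear regret.

Unlike [2], we assume a known bound on the per-round range. In the oblivious setting, we do not determine the optimal dependence on $M$ or on the complexity of a large comparator class.

Several ingredients come from earlier work. Correlating the selections to cancel a trend is a classical idea of experimental design [11]. The outer update is the log-barrier method [12], [5]. Gan [13] cancels the temporal correlation terms of a blocked algorithm by reacting to observations within a block, and Zhang [14] uses the gains of dyadic subroutines to pay for adaptation. Our bets serve related purposes. The lower bounds combine the masking noise of [4] with the block constructions used for delayed feedback [15] and with the argument of [3].

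### D. Organization

- Section II states the problem and defines $\rho$ and $\kappa$.
- Section III constructs the algorithm, and Section IV bounds its regret.
- Section V gives the minimax and data dependent results for oblivious adversaries.
- Section VI treats adaptive adversaries and general comparators.

## II. Problem Description

There are $M\ge2$ arms and $T\ge2$ rounds. In round $t$, the learner draws $i_t$ from a distribution $q_t$ and observes only $y_t=l_{t,i_t}$. The losses are real numbers that satisfy
$$|l_{t,m}-\mu_t|\le 1/2\qquad\text{for all }t,m,\tag{1}$$
where $\mu\in\mathbb R^T$ is an unobserved *offset* sequence. Any other known range bound reduces to (1) by scaling. The regret against a comparator $S=[s_1,\dots,s_T]$ is
$$R_S=\mathbb E\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).$$
An oblivious adversary fixes all the losses in advance. An adaptive one may choose $l_t$ and $\mu_t$ using $i_1,\dots,i_{t-1}$ and its own randomness.

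We write $[t]=\{1,\dots,t\}$ and $L=\log_2(MT)$. The Euclidean norm is $|\cdot|$, the unit vectors are $e_s$, and $h_J$ is the restriction of $h$ to $J$. The symbol $\lesssim$ hides an absolute constant, and $\tilde O,\tilde\Theta$ hide powers of $L$.

Let $Q$ be a known positive semidefinite matrix and $\|h\|=\sqrt{h^\top Qh}$. We scale $Q$ so that
$$\|h\|\le1\qquad\text{for all }h\in[-1,1]^T.\tag{2}$$
The adversary must keep $\|\mu\|\le B$, where $B\ge1$. Thus the ellipsoid contains the unit cube. This is natural, since (1) determines the offsets only up to bounded errors.

For $s\le t$, the *visibility* of round $s$ at time $t$ is
$$\nu(s,t)=\min\{\|h\|:\ h_{[t]}=(e_s)_{[t]}\}.\tag{3}$$
It is the size of the cheapest offset that imitates a unit change in the loss of round $s$ until time $t$. We define
$$\rho(B)=\max\Big\{\Big(\sum_k\Big(\sum_{s\in I_k}\theta_s\Big)^2\Big)^{1/2}:\ \sum_k\sum_{s\in I_k}\theta_s\,\nu(s,\max I_k)\le B\Big\},\tag{4}$$
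$$\kappa(B)=\max\Big\{\sum_s\theta_s:\ \sum_s\theta_s\,\nu(s,s)\le B\Big\}.\tag{5}$$
Both maxima are over $\theta\in[0,1]^T$. The first is also over all partitions of $[T]$ into intervals $I_k$.

**Proposition 1.**

(a) We can write $Q=A^\top A$ with $A$ lower triangular with nonnegative diagonal, such that every prefix $h_{[t]}$ has a continuation with $(Ah)_k=0$ for all $k>t$. Consequently $\nu(s,t)^2=\sum_{k=s}^tA_{ks}^2$.

(b) Let $\omega(J)$ be the maximum of $\|h\|$ over the $h\in[-1,1]^T$ supported on $J$. Disjoint sets satisfy $\sum_j\omega(J_j)^2\le\omega(\bigcup_jJ_j)^2\le1$.

(c) We have $\min\{T,B\sqrt T\}\le\rho(B)\le\kappa(B)$. For $c\ge1$, we have $\rho(cB)\le c\rho(B)$ and $\kappa(cB)\le c\kappa(B)$.

*Proof.* For (a), run the Cholesky factorization from the last index, using a zero row whenever the pivot vanishes. Each equation $(Ah)_k=0$ is then either trivial or solvable for $h_k$.

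For (b), add the maximizers with independent random signs and take the expected squared seminorm.

For (c), part (b) gives $\sum_s\nu(s,T)\le\sum_s\omega(\{s\})\le\sqrt T$. One interval and a constant $\theta$ then give the first inequality. The second follows from $\nu(s,s)\le\nu(s,t)$. The last two follow by scaling $\theta$. ∎

## III. The Algorithm

In Sections III and IV, the adversary is oblivious and $\|\mu\|\le1$. In particular, $\|y\|\le3/2$.

A block of rounds may become measurable only when it ends. Reacting that late has a cost proportional to the squared cumulative gap of the block. We recover this cost by betting, at every dyadic scale, that the second half of a window repeats the first. A single scale may lose, but the gains of all scales telescope to the required square.

### A. Classes of Rounds

Let $r$ be the smallest power of two with $r\ge4L\rho(1)$. Note that $r^2\ge T$. The next lemma is the only place where the upper bound uses (4) directly.

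**Lemma 1.** There is a partition $U_0,U_1,\dots,U_P$ of $[T]$ with $P\le L$ and $|U_0|<4r$, with the following property. Each class $c\ge1$ has a power of two $b_c\le r/4$ and, for every power of two $b\in[b_c,r]$, a family of disjoint intervals covering $U_c$, called *$b$-windows*, such that:

1. Each $2b$-window is the union of two consecutive $b$-windows.
2. Each $b$-window $J$ contains at most $b$ rounds of $U_c$, and these satisfy $\nu(s,\max J)\ge b/r^2$.
3. There are at most $2r^2/b_c^2$ windows of the smallest scale $b_c$.

*Proof.* Let $U$ be the set of unassigned rounds. If $|U|<4r$, put $U_0=U$ and stop. Otherwise, let $n$ be the largest multiple of $r$ with $n\le|U|$. Let $t_1<\dots<t_n$ be the first $n$ elements of $U$, and put $t_0=0$. Let $b_c$ be the smallest power of two with $b_c\ge r^2/n$. The $b$-windows are $(t_{(k-1)b},t_{kb}]$ for $k\le n/b$. Properties 1 and 3 follow.

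Call $t_j$ *bad at scale $b$* if its visibility at the end of its $b$-window is below $b/r^2$. Suppose that $\alpha n$ rounds are bad at scale $b$. Take the $r^2/b^2\le n/b$ windows with the most bad rounds, and let $\theta$ be the indicator of the bad rounds in them. The cost of $\theta$ in (4) is at most $(r^2/b^2)\cdot b\cdot(b/r^2)=1$. These windows contain at least $\alpha b$ bad rounds on average. Hence $\rho(1)\ge(r/b)\alpha b$, and $\alpha\le1/(4L)$.

There are at most $L$ scales, so at least $3n/4\ge|U|/2$ of the $t_j$ are bad at no scale. They form the next class. The procedure ends after at most $L$ steps. ∎

If $P=0$, every algorithm has regret below $4r$. We therefore assume $P\ge1$.

### B. Probes

The algorithm runs in epochs. During an epoch that starts at round $t_0$, each class $c\ge1$ has a fixed base distribution $p^c$. In a round $s\in U_c$, we choose a *tilt* $v_s\in[-3,3]^M$ and play
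$$q_{s,m}=p^c_m\Big(1+\frac{v_{s,m}-\langle p^c,v_s\rangle}{6}\Big).\tag{6}$$
Define $g_s^{c,m}=\frac16p^c_m(\langle p^c,l_s\rangle-l_{s,m})$ for $s\in U_c$ with $s\ge t_0$, and $g_s^{c,m}=0$ otherwise. Then
$$\langle q_s,l_s\rangle=\langle p^c,l_s\rangle-\sum_mv_{s,m}\,g_s^{c,m},\qquad |g_s^{c,m}|\le p^c_m/6.\tag{7}$$
We call the sum in (7) the *gain* of the round. Let $G^c(J)\in\mathbb R^M$ have the entries $G^{c,m}(J)=\sum_{s\in J}g^{c,m}_s$.

A *probe* of arm $m$ on a $b$-window $J$ of class $c$ works as follows. Draw a fresh standard Gaussian vector $\xi$ on $J$, extend it by zero, and put $w=A^\top\xi$. For $s\in J\cap U_c$, add to $v_{s,m}$ the *carrier*
$$u_s=\frac{b}{r^2\,\nu(s,\max J)}\operatorname{sgn}(w_s)\in[-1,1].\tag{8}$$
We set $u_s=0$ elsewhere. At the end of $J$, output
$$\hat G^{c,m}(J)=-\sqrt{\frac\pi2}\,\frac{r^2}{b}\,\langle w,y\rangle.\tag{9}$$
This is computable at that time because $w$ vanishes after $J$.

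### C. Epochs

A *frame* of class $c$ is one of its $r$-windows contained in $[t_0,T]$. Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and let
$$D(p',p)=\sum_m\Big(\frac{p'_m}{p_m}-1-\log\frac{p'_m}{p_m}\Big).$$

**Algorithm 1.** Start with uniform distributions $p^c$. Select arm 1 in the rounds of $U_0$, and use (6) in all other rounds. Repeat the following epoch.

1. *Activation.* Draw an active class $c^*$ uniformly from $\{1,\dots,P\}$. Let $K=\log_2(r/b_{c^*})$.
2. *Monitors.* For every class $c\ge1$ and arm $m$, the monitor $(c,m)$ probes arm $m$ on every frame of class $c$. Let $\hat X^{c,m}_t$ be the sum of its outputs on the frames completed by round $t$.
3. *Trend.* In every round $s$ of the active class, add $\operatorname{clip}(\hat X^{c^*,m}_{s-1}/H)$ to $v_{s,m}$.
4. *Bets.* In every active frame, draw $b$ uniformly from the $K$ scales $b_{c^*},2b_{c^*},\dots,r/2$. Split each $2b$-window of the frame into its first half $J$ and second half $J^+$. Run an additional probe of every arm $m$ on $J$. In the active rounds of $J^+$, add $\beta_{J,m}=\operatorname{clip}(K\hat G^{c^*,m}(J)/H)$ to $v_{s,m}$.
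5. *Alarm.* End the epoch after the first round $\tau$ at which $|\hat X_\tau^{c^*}|\ge H$, or $|\hat X^c_\tau|\ge3H$ for some $c$.
6. *Update.* For every $c\ge1$, put $x_m=\hat X_\tau^{c,m}+a$. Replace $p^c$ by the distribution $p'$ that maximizes $\eta\sum_mp'_mx_m/p^c_m-D(p',p^c)$.

Each tilt is a sum of at most three terms from $[-1,1]$, so (6) is valid. The algorithm sees $y$ only through $Ay$. It is therefore exactly invariant under every translation sequence in the kernel of $Q$.

**Remark 1.** The parameters are
$$a=C_1Lr,\qquad H=C_2L^2Ma,\qquad\eta=\frac1{C_2L^2H}.$$
The absolute constants $C_1\ge1$ and $C_2\ge4$ are fixed in Lemmas 4 and 7, respectively. The constants hidden in Lemmas 3–5 depend on neither. We will use $H\ge2Kr$ and $H\ge4Ma$.

## IV. Expected Cumulative Regret Analysis

We allow the algorithm to start at any round, after arbitrary earlier selections, and to be interrupted at any stopping time. Lemmas 2–5 concern one epoch, conditionally on everything before it.

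### A. Notations and Definitions

1. $\tau$ is the final round of the epoch. The epoch is *last* if the interruption or the horizon occurs at $\tau$.
2. For the analysis, steps 2–4 continue virtually until round $T$. This changes nothing up to $\tau$.
3. $X^c_t=G^c([t_0,t])$, and $\tilde X^c_t$ is the sum of $G^c(I)$ over the frames completed by round $t$. Only two incomplete $r$-windows contribute to the difference, so $|X_t^c-\tilde X^c_t|\le r$.
4. $N^{c,m}_I$ is the output of the monitor $(c,m)$ on the frame $I$ minus $G^{c,m}(I)$.
5. An omitted class index means the active class. The entrywise product is $\circ$.
6. A bound holds *w.h.p.* if, for every fixed $k$, its hidden constant can be chosen so that it fails with probability at most $(MT)^{-k}$. Polynomially many such bounds hold simultaneously w.h.p.

We use two standard facts [16]. A $\Lambda$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $\Lambda^2$. So is a martingale whose increments are bounded by constants $c_s$ with $\sum_sc_s^2\le\Lambda^2$. Such a deviation is $\lesssim\Lambda\sqrt L$ w.h.p., and its fourth moment is $\lesssim\Lambda^4$.

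### B. Useful Lemmas

We first examine the response of a probe to its own carrier.

**Lemma 2.** For a probe on a $b$-window $J$, the function $F(\xi)=\langle w,u\circ g^{c,m}\rangle$ is $\omega(J)$-Lipschitz, and $\mathbb EF=\sqrt{2/\pi}\,(b/r^2)\,G^{c,m}(J)$.

*Proof.* We have $F=\sum_s|u_s|\,g_s^{c,m}|w_s|$, where $|u_s|$ is deterministic. For $s\in J$, the variable $w_s$ is a centered Gaussian with standard deviation $\nu(s,\max J)$. This gives the mean. Moreover,
$$F(\xi)-F(\xi')=\langle h,w-w'\rangle=\langle Ah,\xi-\xi'\rangle$$
for some $h\in[-1,1]^T$ supported on $J$. ∎

The adversary can saturate a bet by concentrating its offsets in one window. The next lemma charges the resulting bias to the energy spent there. Let $\mathcal H_J$ be generated by the active class, all monitor vectors, all scale choices, and the history before $J$.

**Lemma 3.** Let $J$ range over the first halves in step 4, and put $\delta_{J,m}=\mathbb E[\beta_{J,m}\mid\mathcal H_J]-KG^m(J)/H$. There are $\mathcal H_J$-measurable numbers $\sigma_J\ge0$ with $\sum_J\sigma_J^2\le9$ surely, such that for a $b$-window $J$,
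$$|\delta_{J,m}|\lesssim\min\{\sigma_J,\ r\sigma_J^2/b\}.$$

*Proof.* Let $\bar y$ equal $y$ before $J$ and $\mu$ from the start of $J$ on. Put $\sigma_J=|(A\bar y)_J|+\omega(J)$. Then $\sigma_J\le|(Ay)_J|+\frac32\omega(J)$, which gives $\sum_J\sigma_J^2\le9$.

Condition on $\mathcal H_J$ and on the additional probes of the other arms on $J$. Every tilt in $J$ is now fixed, except for the carrier $u$ under consideration. Let $\mathbb E_\lambda$ refer to the experiment in which this carrier is multiplied by $\lambda\in[0,1]$. Given $\xi$, the selections in $J$ are independent. Up to the end of $J$, we have
$$y=h-\lambda\,u\circ g^m+\varepsilon.$$
Here $h$ is fixed and $|(Ah)_J|\le\sigma_J$. The vector $\varepsilon$ is supported on $J$, and given $\xi$ its entries are independent, centered and bounded by one.

Put $\gamma=\sqrt{\pi/2}\,Kr^2/(bH)$. The bet is $\operatorname{clip}(Z)$, where
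$$Z=-\gamma\langle w,y\rangle=\gamma\big(\lambda F-\langle\xi,Ah\rangle-\langle w,\varepsilon\rangle\big).$$
By Lemma 2, $\mathbb E_\lambda Z=\lambda KG^m(J)/H\in[-\frac12,\frac12]$. Each of the three terms in the parentheses has central fourth moment $\lesssim\sigma_J^4$. For the last term, this follows from
$$\mathbb E|w_J|^4\le3\Big(\sum_{s\in J}\nu(s,\max J)^2\Big)^2\le3\,\omega(J)^4.$$
Markov's inequality therefore gives, for $s\in J$,
$$\mathbb P_\lambda\big(|Z|+\gamma|w_s|>1\big)\lesssim\min\{1,\gamma^4\sigma_J^4\}.\tag{10}$$

Let $\psi(z)=z-\operatorname{clip}(z)$, so that the conditional bias is $-\mathbb E_1\psi(Z)$. At $\lambda=0$, the vector $\xi$ is independent of $y$ up to the end of $J$. Hence $Z$ is symmetric and $\mathbb E_0\psi(Z)=0$.

By (6), $dq_s/d\lambda=u_s\dot q$, where $\dot q=\frac16p_m(e_m-p)$ satisfies $\sum_i\dot q_i=0$ and $\sum_i|\dot q_i|\le1$. Let $Z^{s,i}$ be $Z$ with $y_s$ replaced by $l_{s,i}$. Differentiating the product distribution of the selections gives
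$$\frac d{d\lambda}\mathbb E_\lambda\psi(Z)=\sum_s\mathbb E_\lambda\Big[u_s\sum_i\dot q_i\big(\psi(Z^{s,i})-\psi(Z)\big)\Big].$$
We have $|Z^{s,i}-Z|\le\gamma|w_s|$. The function $\psi$ is 1-Lipschitz and vanishes on $[-1,1]$. Each of the at most $b$ nonzero terms is thus at most
$$\sqrt{\frac\pi2}\,\frac KH\,\mathbb E_\lambda\Big[\frac{|w_s|}{\nu(s,\max J)}\,\mathbf 1\{|Z|+\gamma|w_s|>1\}\Big]$$
in absolute value. Cauchy–Schwarz and (10) yield $|\delta_{J,m}|\lesssim(Kb/H)\min\{1,\gamma^2\sigma_J^2\}$. Both claims follow from $H\ge Kr$ and $\min\{1,z^2\}\le z$ for $z\ge0$. ∎

The monitors are harder to control, because the trend and the bets depend on the monitors' own carriers. The following lemma shows that this feedback is harmless.

**Lemma 4.** If $C_1$ is large enough, then for each active class the following event $\mathcal G$ has probability at least $1-(MT)^{-3}$.

(i) For all $c$, $m$ and $t\le\tau$, the estimate $\hat X_t^{c,m}$ is within $a$ of both $X_t^{c,m}$ and $\tilde X_t^{c,m}$.

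(ii) For all $m$, the active class satisfies $|\tilde X^m_t|\le2H$ for $t\le\tau$, and $\big|\sum_{I:\max I\le\tau}N_I^m\tilde X^m_{\max I}\big|\le Ha$.

*Proof.* **Step 1: every term except the trend.** Fix a monitor $(c,m)$, with Gaussian vectors $\xi_I$, total carrier $u$, and responses $F_I$ as in Lemma 2. Condition on the vectors of all other monitors. Let $\alpha_I\in[-1,1]$ be weights determined by those vectors, and put $w=\sum_I\alpha_IA^\top\xi_I$. Then
$$\sum_I\alpha_IN_I^{c,m}=-\sqrt{\pi/2}\;r\Big(\langle w,y\rangle+\sum_I\alpha_I\mathbb EF_I\Big).\tag{11}$$
We use two Gaussian estimates.

- (G1) If $h$ is independent of the $\xi_I$, then $|\langle w,h\rangle|\lesssim\sqrt L\,\|h\|$ w.h.p.
- (G2) Suppose that $(Ah^I)_I$ is determined by the history before $I$, and that $\sum_I|(Ah^I)_I|^2\lesssim1$ surely. Then $|\sum_I\alpha_I\langle\xi_I,Ah^I\rangle|\lesssim\sqrt L$ w.h.p. Indeed, the terms are conditionally centered Gaussians with bounded total variance.

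By (7), we can write
$$y=h-u\circ g^{c,m}-f-z+\varepsilon.$$
Here $f$ and $z$ are the per-round gains of the bets and of the trend. The sampling noise is $\varepsilon_s=y_s-\langle q_s,l_s\rangle$ for $s\ge t_0$, and zero before. The vector $h$ collects the observations before $t_0$, the losses on $U_0$, the base losses and all other carriers.

*The vector $h$.* It is independent of the $\xi_I$ and is entrywise within one of $\mu$. By (G1), $|\langle w,h\rangle|\lesssim\sqrt L$ w.h.p.

*The carrier.* Let $h^I$ be the part of $u\circ g^{c,m}$ before $I$. Then
$$\langle w,u\circ g^{c,m}\rangle=\sum_I\alpha_IF_I+\sum_I\alpha_I\langle\xi_I,Ah^I\rangle.$$
The first sum is 1-Lipschitz by Lemma 2 and Proposition 1(b). The second is covered by (G2), since $|(Ah^I)_I|\le|(A(u\circ g^{c,m}))_I|+\omega(I)$. The total is within $O(\sqrt L)$ of $\sum_I\alpha_I\mathbb EF_I$ w.h.p.

*The sampling noise.* By (G1), $|w_s|\lesssim\sqrt L\,\omega(\{s\})$ for all $s$ w.h.p., so $|w|\lesssim\sqrt L$. Given all Gaussian vectors and scales, $\varepsilon$ is a martingale difference sequence bounded by one. Hence $|\langle w,\varepsilon\rangle|\lesssim L$ w.h.p.

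*The bets.* We have $\langle w,f\rangle=\sum_{J,j}\beta_{J,j}k_{J,j}$, where $k_{J,j}=\langle w,g^j\circ\mathbf 1_{J^+}\rangle$. By (G1), all these coefficients satisfy $|k_{J,j}|\lesssim\sqrt L\,p_j\,\omega(J^+)$ w.h.p. Write
$$\beta_{J,j}=KG^j(J)/H+\delta_{J,j}+\big(\beta_{J,j}-\mathbb E[\beta_{J,j}\mid\mathcal H_J]\big).$$
The first part contributes $\langle w,h'\rangle$ for an $h'\in[-1,1]^T$ independent of the $\xi_I$, so (G1) applies. By Lemma 3, the second part contributes $\lesssim\sqrt L\sum_J\sigma_J\omega(J^+)\le3\sqrt L$. Given all monitor vectors and scales, the third part contributes a martingale with increments $\lesssim\sqrt L\,\omega(J^+)$. It is $\lesssim L$ w.h.p.

Substituting these four estimates into (11), we obtain w.h.p.
$$\Big|\sum_I\alpha_IN_I^{c,m}\Big|\lesssim r\big(L+|\langle w,z\rangle|\big).\tag{12}$$

**Step 2: active monitors.** The trend tilt is constant within an active frame. Therefore $z$ up to the end of that frame is determined before the frame starts. Also $\|z\|\le1$. By (G2) and (12), w.h.p.
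$$\Big|\sum_I\alpha_IN_I^{m}\Big|\lesssim Lr,\tag{13}$$
for any weights in $[-1,1]$ determined by the other monitors' vectors.

The weights $\mathbf 1\{\max I\le t\}$ give (i) for the active class. No alarm occurs before $\tau$, so $|\tilde X_t^m|\le H+a+r\le2H$ for $t\le\tau$. The deterministic weights $\mathbf 1\{\max I\le t\}\operatorname{clip}(\tilde X^m_{\max I}/(2H))$, with a union bound over $t$, then give (ii).

**Step 3: inactive monitors.** Let $c\ne c^*$, fix $t$, and take $\alpha_I=\mathbf 1\{\max I\le t\}$. Then $w$ vanishes after $t$. On the events of Step 2, if $t\le\tau$, the trend is not clipped up to time $t$, and
$$\langle w,z\rangle=\langle w,z^\circ\rangle+\frac1H\sum_j\sum_{I'}N^j_{I'}\,\langle w,g^j\circ\mathbf 1_{(\max I',T]}\rangle.$$
Here $I'$ ranges over the active frames, and $z_s^\circ=2\sum_j\operatorname{clip}(\tilde X^j_{s-1}/(2H))\,g_s^j$.

The vector $z^\circ\in[-1,1]^T$ is deterministic, so (G1) applies to the first term. The coefficients of the $N^j_{I'}$ depend only on the vectors of the monitor $(c,m)$. By (G1), they are all $\lesssim\sqrt L\,p_j$ w.h.p. On this event, after normalization, they are admissible weights in (13). The second term is therefore $\lesssim\sqrt L\cdot Lr/H\le\sqrt L$ w.h.p. Now (12) gives (i), and a union bound completes the proof. ∎

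We can now show that every completed epoch is profitable. Let $\Gamma$ be the total gain in the rounds $t_0,\dots,\tau$.

**Lemma 5.** For an absolute constant $C$,
$$\mathbb E\Gamma\ge\frac H{16L}-CMa-\frac H8\,\mathbb P(\text{the epoch is last}).$$

*Proof.* First fix the active class. Let $\Sigma=\sum_I|G(I)|^2$, where the sum is over the active frames completed by $\tau$. We bound the three sources of gain. Completing or deleting the frame in progress at time $\tau$ changes each of them by at most $r$ per class.

*Carriers.* Whether a frame starts by time $\tau$ is decided before its carriers are drawn, and the carriers are centered. Their expected gain is at least $-Pr$.

*Bets.* The identity
$$2\langle G(J),G(J^+)\rangle=|G(J\cup J^+)|^2-|G(J)|^2-|G(J^+)|^2$$
telescopes over the scales. The scale of a frame $I$ is independent of the event that $I$ starts by time $\tau$. Hence the main parts $KG^m(J)/H$ of the bets have the conditional expected gain
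$$\frac1{2H}\Big(|G(I)|^2-\sum_{J'}|G(J')|^2\Big),$$
where $J'$ ranges over the windows of the smallest scale in $I$. By Lemma 1, the sums over $J'$ total at most $2r^2$ over all frames. By Lemma 3, the biases cost $\lesssim r\sum_J\sigma_J^2\le9r$. The expected gain of the bets is thus at least $\mathbb E\Sigma/(2H)-O(r)$.

*Trend.* Over the completed frames, the gain is
$$\frac1H\sum_I\langle\hat X_{\min I-1},G(I)\rangle=\frac{|\tilde X_\tau|^2-\Sigma}{2H}+\frac1H\sum_I\langle N_I,\tilde X_\tau-\tilde X_{\max I}\rangle.$$
On $\mathcal G$, the last term is at least $-3Ma$. Outside $\mathcal G$, the gain is at least $-T$.

When we add the three bounds, $\Sigma$ cancels and we get
$$\mathbb E[\Gamma\mid c^*]\ge\frac1{2H}\,\mathbb E\big[|\tilde X_\tau|^2\mathbf 1_{\mathcal G}\mid c^*\big]-CMa.\tag{14}$$

Let $c^\circ$ be a class for which $|X^c_t|$ reaches $2H$ earliest, or any class if none does. Because the adversary is oblivious, $c^\circ$ is determined before the epoch starts. Suppose that $c^*=c^\circ$, that $\mathcal G$ holds, and that the epoch is not last.

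If an inactive class $c$ raised the alarm, then $|X^c_{\tau-1}|\ge3H-\sqrt Ma-1\ge2H$. The class $c^\circ$ would have reached $2H$ before $\tau$ and raised an earlier alarm, which is impossible. So the active class raised the alarm, and $|\tilde X_\tau|\ge H-\sqrt Ma\ge H/2$.

This case has probability at least $1/P-(MT)^{-3}-\mathbb P(\text{last})\ge1/(2L)-\mathbb P(\text{last})$. The claim follows from (14). ∎

We also need the standard one-step inequality of the log-barrier method.

**Lemma 6.** Let $p'$ be obtained from $p$ by step 6, and suppose that $\eta|x_m|\le1/2$ for all $m$. Every distribution $p^*$ with positive entries satisfies
$$\sum_mp^*_m\frac{x_m}{p_m}\le\sum_mx_m+\eta|x|^2+\frac{D(p^*,p)-D(p^*,p')}\eta.$$

*Proof.* First-order optimality gives
$$\eta\sum_m(p^*_m-p'_m)\frac{x_m}{p_m}=D(p^*,p)-D(p^*,p')-D(p',p).$$
With $k=p'_m/p_m$, we also have
$$\eta x_m(k-1)-(k-1-\log k)\le-\eta x_m-\log(1-\eta x_m)\le\eta^2x_m^2.$$
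Sum this over $m$ and add the first identity. ∎

### C. Expected Cumulative Regret Bound

The number of epochs may be large, but the gain of each epoch pays for its update.

**Lemma 7.** If $C_2$ is large enough, the expected regret of Algorithm 1 against any fixed arm, from its start to its interruption, is $\lesssim M^2L^8\rho(1)$.

*Proof.* Mix the comparator arm with the uniform distribution, giving the latter weight $1/T$, and call the result $p^*$. This changes the regret by at most one. The initial distributions satisfy $D(p^*,p^c)\le ML$. The rounds of $U_0$ cost at most $4r$. By (7), the remaining regret is the regret of the base distributions minus the total gain.

In one epoch, the base regret on class $c$ equals $6\sum_mp^*_mX_\tau^{c,m}/p^c_m$. On $\mathcal G$, we have $X_\tau^{c,m}\le x_m\le X^{c,m}_\tau+2a$. Since $\sum_mX_\tau^{c,m}=0$, it follows that $\sum_mx_m\le2Ma$. Since no alarm occurs before $\tau$, we also have $|x|\le3H+1+3\sqrt Ma\le4H$, so Lemma 6 applies.

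Let $n\le T$ be the number of epochs. If $\mathcal G$ holds in all of them, the total base regret is at most
$$6L\Big(\frac{ML}\eta+n\,(2Ma+16\eta H^2)\Big)=\frac{6ML^2}\eta+\frac{108\,nH}{C_2L}.$$
The complementary event adds at most one in expectation. Exactly one epoch is last, so by Lemma 5 the expected total gain is at least
$$\Big(\frac H{16L}-\frac{CH}{C_2L^2}\Big)\mathbb En-\frac H8.$$
For large $C_2$, the net coefficient of $\mathbb En$ in the regret is negative. What remains is $\lesssim ML^4H\lesssim M^2L^7r\lesssim M^2L^8\rho(1)$. ∎

## V. Oblivious Adversary Setting

Let $R^{\mathrm{obl}}(B)$ be the minimax regret against the best fixed arm over all loss sequences satisfying (1) with $\|\mu\|\le B$. The upper bounds of this section also cover any list of $M$ comparator sequences, by treating them as arms.

**Theorem 1.** For every $Q$ satisfying (2) and every $B\ge1$,
$$\frac{\rho(B)}{400}\le R^{\mathrm{obl}}(B)\lesssim M^2L^8\rho(B).$$

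*Proof.* The upper bound is Lemma 7 applied to $Q/B^2$.

For the lower bound, let $(I_k)$ and $\theta$ attain $\rho=\rho(B)$, and put $n_k=\sum_{s\in I_k}\theta_s$. For $s\in I_k$, let $h^s$ attain $\nu_s=\nu(s,\max I_k)$ in (3). Draw independent uniform signs $\sigma_k$ and independent Gaussians $\zeta_s\sim N(0,v_s)$, where
$$v_s=\frac{\theta_sB}{100(\nu_s+B/T)}.$$
Let $\chi_1=1$ and $\chi_m=-1$ for $m\ge2$. Define
$$\mu=\sum_s\zeta_sh^s,\qquad l_{s,m}=\mu_s-\frac{\sigma_k\theta_s\chi_m}{100}\quad(s\in I_k).$$
The constraint in (4) gives $\mathbb E\|\mu\|^2=\sum_sv_s\nu_s^2\le B^2/100$. It also gives $\sum_s\theta_s^2/v_s\le200$, where rounds with $\theta_s=0$ are omitted. The event $\mathcal A=\{\|\mu\|\le B\}$ thus has probability at least $0.99$, and it is independent of the signs.

The realized regret equals
$$\frac1{100}\Big(\Big|\sum_k\sigma_kn_k\Big|-\sum_kY_k\Big),\qquad Y_k=\sigma_k\sum_{s\in I_k}\theta_s\chi_{i_s}.$$
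By Khintchine's inequality, $\mathbb E\big[\mathbf 1_{\mathcal A}|\sum_k\sigma_kn_k|\big]\ge0.99\rho/\sqrt3\ge0.57\rho$.

Condition on all signs, Gaussians and selections before $I_k$. The observations in $I_k$ are then equivalent to $\zeta_s-\sigma_k\theta_s\chi_{i_s}/100$. Let $d_k$ be the total variation distance between the laws of the interaction on $I_k$ under the two values of $\sigma_k$. The chain rule and Pinsker's inequality give
$$d_k^2\le10^{-4}\sum_{s\in I_k}\theta_s^2/v_s.$$
The conditional mean of $Y_k$ is at most $n_kd_k$ in absolute value, and $\sum_kn_kd_k\le\sqrt{0.02}\,\rho\le0.15\rho$.

The rest of $\sum_kY_k$ is a centered martingale with second moment at most $\rho^2$. Its expectation on $\mathcal A$ is at most $\rho\sqrt{\mathbb P(\mathcal A^c)}\le0.1\rho$. The expected regret on $\mathcal A$ is therefore at least $0.0032\rho$. Hence some realization in $\mathcal A$ forces regret at least $\rho/400$. ∎

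Neither the radius nor the most suitable quadratic form needs to be known.

**Theorem 2.** Let $\|\cdot\|_1,\dots,\|\cdot\|_n$ be quadratic seminorms satisfying (2), with associated functions $\rho_1,\dots,\rho_n$. There is an algorithm such that, for every oblivious loss sequence satisfying (1) and every fixed arm $S$,
$$R_S\lesssim nM^2L^9\min_j\rho_j\big(1+\|\mu\|_j\big).$$

*Proof.* The candidates are the $O(nL)$ pairs $(j,B)$, where $B\in[1,4\sqrt T]$ is a power of two. Sort them by increasing $\rho_j(B)$. Discard $(j,B)$ after the first round $t$ with $|(A_jy)_{[t]}|>B-1/2$. Run Algorithm 1 with $Q_j/B^2$ for the first remaining candidate, and restart whenever that candidate is discarded. If none remains, play arbitrarily.

Fix a candidate, and let $t^*\ge0$ be the last $t$ with $|(A_j\mu)_{[t]}|\le B$. The candidate is not used after round $t^*+1$. Replace $\mu$ after $t^*$ by the continuation of Proposition 1(a), and translate the losses accordingly. The new offsets have seminorm at most $B$. The selections and the regret are unchanged through round $t^*+1$. Lemma 7, with an interruption no later than that round, bounds the regret of this run by $O(M^2L^8\rho_j(B))$.

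Now fix $j$. If $\|\mu\|_j>\sqrt T$, the bound for this $j$ is trivial by Proposition 1(c). Otherwise, some candidate $(j,B)$ has $1+\|\mu\|_j\le B\le2+2\|\mu\|_j$, and it is never discarded. Every candidate that is used therefore has value at most $2\rho_j(1+\|\mu\|_j)$. ∎

For a subspace $V\subseteq\mathbb R^T$, the seminorm $\|h\|=\operatorname{dist}(h,V)/\sqrt T$ satisfies (2). Let $\mathcal P_d$ be the space of polynomials of degree below $d$, where $1\le d\le T$.

**Corollary 1.** If $V$ has dimension $d\ge1$, then $\rho(1)\lesssim\sqrt{dT}$. If $V=\mathcal P_d$, then
$$\max\{\sqrt T,d\}\le\rho(1)\lesssim\sqrt T+d\sqrt L.$$
Moreover, a single algorithm guarantees the regret
$$\tilde O\Big(M^2\Big(\sqrt T+\min_d\big\{d+\operatorname{dist}(\mu,\mathcal P_d)\big\}\Big)\Big).$$

*Proof.* Let $V_t$ be the restriction of $V$ to $[t]$. Then $\sqrt T\,\nu(s,t)=\operatorname{dist}(e_s,V_t)$. Call $s$ *hidden at $t$* if this distance is below $1/5$. Suppose that at most $\varphi(t)$ rounds are hidden at $t$, where $\varphi$ is nonincreasing.

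In (4), the rounds that are not hidden carry total weight at most $5B\sqrt T$. The squared number of hidden rounds in $I_k$ is at most $|I_k|\,\varphi(\max I_k)$. Hence
$$\rho(B)\le5B\sqrt T+\Big(\sum_{t=1}^T\varphi(t)\Big)^{1/2}.\tag{15}$$
The squared lengths of the projections of the $e_s$ onto $V_t$ sum to at most $d$. We may thus take $\varphi=2d$, which proves the first claim.

For $f\in\mathcal P_d$, we have the classical inequality
$$\sum_{s=1}^{t-1}s(t-s)\big(f(s+1)-f(s)\big)^2\le d^2\sum_{s=1}^tf(s)^2.\tag{16}$$
To verify it, put $c_s=s(t-s)$. The left side is the quadratic form of the symmetric operator
$$f\mapsto c_{s-1}\big(f(s)-f(s-1)\big)-c_s\big(f(s+1)-f(s)\big).$$
This operator sends $s^k$ to $k(k+1)s^k$ plus terms of lower degree. It therefore preserves $V_t$, and its eigenvalues there are below $d^2$.

If $s<t$ is hidden at $t$, then some $f\in V_t$ has $|f|<6/5$ and $|f(s+1)-f(s)|>3/5$. By (16), $s(t-s)<4d^2$. We may thus take $\varphi(t)=1+16d^2/t$ in (15).

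For the lower bound, $\nu(s,d)=0$ for all $s\le d$, so $\rho(1)\ge d$. The last claim follows from (15) and Theorem 2, applied to the dimensions $1,2,4,\dots$ and $T$. ∎

## VI. Adaptive Adversary Setting

Against an adaptive adversary, predicting the offset is optimal, and we can compete with general comparators. As in [2], let $\mathcal T$ be a prior on arm sequences. We consider the comparators with $\log(1/\mathcal T(S))\le W$, where $W\ge1$.

We first need a version of Exp4 [3] that tolerates unbounded prediction errors. It truncates them at a level that depends on the selection probability, as is done for heavy-tailed losses [17], and compensates with an optimistic bonus.

**Remark 2.** Fix a set $U$ of rounds and a rate $\eta\le1$. In round $t\in U$, let $\hat\mu_t$ be any prediction determined by the past, and put $x_t=y_t-\hat\mu_t$. Let $[x]_m$ be the projection of $x$ onto $[-q_{t,m}/\eta,\,q_{t,m}/\eta]$. For the arms with $q_{t,m}>0$, define
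$$\phi_{t,m}=[x_t]_m\Big(\frac{\mathbf 1\{i_t=m\}}{q_{t,m}}-1\Big)-\chi_{t,m},\qquad\chi_{t,m}=\mathbf 1\Big\{|x_t|+1>\frac{q_{t,m}}\eta\Big\}.$$
Each sequence $S$ has weight proportional to $\mathcal T(S)\exp(-\eta\sum_{t'\in U,\,t'<t}\phi_{t',s_{t'}})$. The probability $q_{t,m}$ is the total weight of the sequences with $s_t=m$.

**Lemma 8.** With the selection in Remark 2, the regret on $U$ is
$$\lesssim\frac W\eta+\eta M\,\mathbb E\sum_{t\in U}(1+x_t^2).$$

*Proof.* Fix a round and drop its index. Condition on the past and on the current losses, and put $x^m=l_{t,m}-\hat\mu_t$. Since $|x-x^m|\le1$, the numbers $x-[x]_m$ and $x^m-[x^m]_m$ differ by at most $\chi_m$. Hence
$$\mathbb E[\phi_m+x]=[x^m]_m+\mathbb E\big[x-[x]_m-\chi_m\big]\in[x^m-2\mathbb E\chi_m,\ x^m].$$
The regret of the round is therefore at most $\mathbb E[\langle q,\phi\rangle-\phi_{s_t}+2\langle q,\chi\rangle]$. Moreover, $\langle q,\chi\rangle\le\eta M(|x|+1)$.

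We have $\eta|\phi_m|\le2$, and $e^{-z}\le1-z+2z^2$ for $z\ge-2$. The exponential weights argument gives
$$\sum_{t\in U}\big(\langle q_t,\phi_t\rangle-\phi_{t,s_t}\big)\le\frac W\eta+2\eta\sum_{t\in U}\sum_mq_{t,m}\phi_{t,m}^2.$$
Finally, $\sum_mq_m\phi_m^2\le2+2x^2/q_{i_t}$, and $\mathbb E[x^2/q_{i_t}]\le\sum_m(x^m)^2\le2M(1+\mathbb Ex^2)$. ∎

**Theorem 3.** Let $Q$ satisfy (2), and let $B\ge1$ be known. Consider the adaptive adversaries that keep $\|\mu\|\le B$ surely.

(a) There is an algorithm with $R_S\lesssim L\,\kappa(\sqrt{MW}B)$ for every comparator of complexity at most $W$.

(b) For every algorithm and every $k\ge1$, some adversary and some comparator with at most $k$ constant pieces give $R_S\ge\kappa(\sqrt{Mk}\,B)/300$.

The comparators in (b) admit $W=kL$, so the two bounds match up to a factor $O(L^{3/2})$.

*Proof.* Put $\nu_t=\nu(t,t)=A_{tt}$, and recall that $\sum_t\nu_t^2\le1$.

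(a) For each power of two $\lambda\in[1/T,1]$, form the group $U=\{t:\lambda/2<\nu_t\le\lambda\}$. There are at most $L$ groups. The remaining rounds have $\nu_t\le1/T$, so there are at most $\kappa(1)$ of them. A constant $\theta$ on $U$ shows that
$$\min\{|U|,\ \sqrt{MW}B/\lambda\}\le\kappa(\sqrt{MW}B).$$
It suffices to attain this minimum on each group, up to a constant. This is trivial if $|U|$ is the smaller term.

Otherwise, $|U|\le4/\lambda^2$ implies that $\eta=\lambda\sqrt{W/M}/(2B)$ is at most one. Use Remark 2 with this rate and with $\hat\mu_t=-\sum_{s<t}A_{ts}y_s/A_{tt}$. Then $x_t=(Ay)_t/\nu_t$, so $\sum_{t\in U}(1+x_t^2)\le13B^2/\lambda^2$. Lemma 8 bounds the regret on $U$ by $O(\sqrt{MW}B/\lambda)$.

(b) Let $B'=\sqrt{Mk}\,B$, and let $\theta$ attain $\kappa=\kappa(B')$. Scan the rounds in order, and close a segment as soon as its sum of $\theta_t\nu_t$ exceeds $B'/k$. This produces at most $k$ segments. Draw an independent uniform arm for each segment, and let $s_t$ be the arm of the segment containing $t$.

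Let $h^t$ attain $\nu_t$ in (3), so that $Ah^t=\nu_te_t$. Draw independent $\zeta_t\sim N(0,v_t)$, where
$$v_t=\frac{\theta_tB^2}{400B'\,(\nu_t+B'/(kT))}.$$
The adversary plays
$$\mu_t=\zeta_t+\sum_{j<t}\iota_jh^j_t,\qquad l_{t,m}=\mu_t-\frac{\theta_t\mathbf 1\{m=s_t\}}{100},\qquad\iota_t=\zeta_t-\frac{\theta_t\mathbf 1\{i_t=s_t\}}{100}.$$
Then $y=\sum_t\iota_th^t$. Observing $y_1,\dots,y_t$ is thus equivalent to observing $\iota_1,\dots,\iota_t$.

On each segment with its last round removed, $\sum_t\theta_t^2/v_t\le800M$. Compare the interaction on this segment with the one in which no arm is favored. Averaged over the favored arm, the relative entropy of the latter law with respect to the former is at most $\frac1M\cdot\frac{800M}{2\cdot10^4}=0.04$. Pinsker's inequality gives $\mathbb P(i_t=s_t)\le1/M+\sqrt{0.02}\le0.65$ in every round of the segment, including its last. The expected regret is at least $0.0035\kappa$.

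It remains to enforce the constraint surely. From the first round with $\sum_{j\le t}\zeta_j^2\nu_j^2>B^2/4$ onward, replace $\zeta_t$ and $\theta_t$ by zero. Since $\sum_tv_t\nu_t^2\le B^2/400$, this happens with probability at most $0.01$. It lowers the expected regret by at most $0.0001\kappa$. Now $\|y\|\le B/2+0.01$, and so $\|\mu\|\le B/2+0.02\le B$. Fixing the worst realization of $S$ completes the proof. ∎

We finish by comparing the two settings.

**Corollary 2.** Take $B=1$ and fixed arms as comparators. For $V=\mathcal P_d$, the minimax regret against adaptive adversaries is
$$\tilde\Theta\big(\min\{T,\ \sqrt{MT}+d^2\}\big).$$
For the one-dimensional space spanned by the sequence $t\mapsto(2\sqrt T)^t$, it is at least $T/300$.

*Proof.* Let $V=\mathcal P_d$. If $t\ge2$ is hidden at time $t$, then the term $s=t-1$ of (16) gives $t-1<4d^2$. Thus $\kappa(B')\le5B'\sqrt T+4d^2$ for all $B'\ge1$, and Theorem 3(a) gives the upper bound.

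For the lower bound, let $\mathcal C$ be the Chebyshev polynomial of degree $d-1$. It is bounded by one on $[0,1]$, and $\mathcal C(1+z)\ge\frac12(1+\sqrt z)^{d-1}$ for $z\ge0$. For $t\ge2$, the polynomial
$$f(s)=\frac{\mathcal C(s/(t-1))}{\mathcal C(t/(t-1))}$$
equals one at $t$ and is at most $2^{1-(d-1)/\sqrt t}$ in absolute value on $[t-1]$. Hence $\nu(t,t)\le1/T$ whenever $t\le(d-1)^2/L^2$. This gives $\kappa(1)\ge\min\{T,\lfloor(d-1)^2/L^2\rfloor\}$. Proposition 1(c) gives $\kappa(\sqrt M)\ge\min\{T,\sqrt{MT}\}$, and Theorem 3(b) with $k=1$ concludes.

In the last case, scale the spanning sequence to equal one at $t$. This shows that $\operatorname{dist}(e_t,V_t)\le1/\sqrt T$. Hence $\nu(t,t)\le1/T$ for all $t$, and $\kappa(1)=T$. ∎

**Remark 3.** The baseline of [2] corresponds to $\|h\|^2=\sum_{t\ge2}(h_t-h_{t-1})^2/(4T)$. Here $\nu(t,t)=1/(2\sqrt T)$ for $t\ge2$, so both $\rho(B)$ and $\kappa(B)$ have order $\min\{T,B\sqrt T\}$. For this quadratic form, subtracting the previous loss is the right choice in both settings.

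For polynomial trends of degree about $\sqrt T$ and fixed $M$, Corollaries 1 and 2 give $\tilde\Theta(\sqrt T)$ and $\tilde\Theta(T)$, respectively. Thus no analysis that remains valid against adaptive adversaries, including Lemma 8 with any predictor, can reach the bound of Theorem 1.
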